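# Do Invariant Ball Averages Need Sharp Volume Estimates?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mendiratta, Lee and Gang showed that, for a free action of a connected Lie group, polynomial volume growth is exactly the condition under which averaging over large balls makes all bounded models invariant. Their proof cites Breuillard's asymptotic formula for the volume of balls and the growth dichotomy of Guivarc'h and Jenkins. The simplest alternative we know replaces the asymptotic formula by volume doubling, which is itself derived from matching upper and lower volume bounds. We give a proof that needs neither sharp volume estimates nor doubling. One double count bounds the defect of a ball average by a product over scales, and any polynomial upper bound on the volume sends this product to zero. The converse then needs only a crude form of the dichotomy, which we prove from textbook Lie theory. No theorem on the growth of groups is assumed.

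## 1 Introduction

A model can be averaged over a ball in a non-compact group, and one hopes that the result approaches invariance as the ball grows. The main theorem of Mendiratta et al. [10, Proposition 1] identifies the connected Lie groups for which this always happens as those of polynomial growth. Both directions are substantial. Polynomial growth easily gives some radii at which the outer shell of a ball has small relative volume, but the theorem needs this at all large radii. Conversely, invariance easily excludes exponential growth, but the theorem must also exclude growth between polynomial and exponential. In [10] both difficulties are passed to the literature. Here we settle both directly.

**Our contributions.** In Section 3 we state the theorem and an inequality that yields its forward direction from the definition of polynomial growth, with no Lie theory. This is the main simplification, since it removes the need to find the true order of growth of the group. In Section 4 we reduce the converse to two short lemmas on the eigenvalues of the adjoint representation. We also give one explicit model, independent of the radius, whose averages fail to become invariant whenever growth is not polynomial. Section 5 compares the proof with the earlier ones. Appendices A to C contain the complete proofs.

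**Related work.** That balls are Følner under polynomial growth follows from the volume asymptotics of Breuillard [1], which extend those of Pansu [11]. Tessera [12] gave a simpler derivation from the doubling property, by a shell argument found earlier by Colding and Minicozzi [2, Lemma 3.3]. He obtains doubling from two-sided bounds $\mu(B_H)\asymp H^D$, which for connected Lie groups are due to Guivarc'h [4], and remarks that no elementary passage from polynomial growth to doubling is available [12, §2.4].

Our Lemma 1 is the Colding–Minicozzi–Tessera comparison of shells, with the volume ratio at each scale kept in place of a uniform constant. That polynomial growth forces doubling at many scales is a familiar step in the work of Gromov [3] and Kleiner [7]. What we add, and have not seen elsewhere, is that on a group these scales already control the shell at every large radius.

The statements of Lemmas 2 and 3 are due to Guivarc'h [4] and Jenkins [6]. Our proofs of them are short arrangements of classical ideas, namely finding an exponentially distorted subgroup (see [9, §5.4]) and collecting the letters of a word (see [4, 13]).

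## 2 Preliminaries

Throughout, $G$ is a connected Lie group with Lie algebra $\mathfrak g$ and left Haar measure $\mu$.

**Balls.** As in the proof in [10], distances are left-invariant and geodesic. Write $|g|=d(1,g)$, $B_H=\{g:|g|\le H\}$ and $V(H)=\mu(B_H)$. Besides left invariance, symmetry and the triangle inequality, we use only that balls of positive radius are compact neighbourhoods of the identity and that

$$B_rB_s=B_{r+s}\qquad(r,s\ge0).\tag{1}$$

This covers all left-invariant Riemannian metrics. It also covers the pseudometrics in [10] that measure how far an element moves a base point of hyperbolic space.

**Models and averages.** The group acts on a nonempty set of inputs. A *model* is a real function $f$ of the input such that $g\mapsto f(g^{-1}x)$ is measurable for each $x$. For a measurable set $F\subset G$ with $0<\mu(F)<\infty$, put

$$A_Ff(x)=\frac1{\mu(F)}\int_Ff(g^{-1}x)\,d\mu(g),\qquad A_H=A_{B_H}.$$

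**Defect and Følner ratio.** For $h\in G$, define

$$\mathrm{def}_h(f)=\sup_x|f(hx)-f(x)|,\qquad \delta_h(F)=\frac{\mu(h^{-1}F\triangle F)}{\mu(F)}.$$

The balls are *Følner* if $\delta_h(B_H)\to0$ as $H\to\infty$ for each $h$. Left invariance of $\mu$ gives $\delta_{gh}\le\delta_g+\delta_h$.

**Volume growth.** *Polynomial growth* has its standard meaning [1, 12], that $V(H)\le CH^D$ for some $C,D$ and all $H\ge1$. Equivalently, $\mu(U^k)$ is bounded by a polynomial in $k$ for one, and hence every, compact neighbourhood $U$ of the identity. Indeed $B_k=B_1^k$, and by connectedness each such neighbourhood lies in a power of any other.

**Lie theory.** A Lie algebra has *type R* if all eigenvalues of all the maps $\mathrm{ad}\,X$ lie in $i\mathbb R$. This property passes to subalgebras. Beyond the basic properties of $\exp$, $\mathrm{Ad}$ and covering groups, we use four textbook facts [8, Chapters I and IV, Appendix B], and only in Lemma 3.

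- A real Lie algebra is the semidirect product of a semisimple subalgebra and its solvable radical (Levi).
- The Killing form of a semisimple Lie algebra is nondegenerate (Cartan).
- A connected Lie group with negative definite Killing form is compact (Weyl).
- The simply connected group with Lie algebra $\mathfrak l\ltimes\mathfrak n$ is a semidirect product $L\ltimes N$ of the simply connected groups of $\mathfrak l$ and $\mathfrak n$.

## 3 From growth to invariance

The following statement consists of both parts of Proposition 1 of [10] and the conclusion drawn from them there.

**Theorem 1** (Invariance of ball averages)**.** *(a) Every bounded model satisfies $\mathrm{def}_h(A_Ff)\le\|f\|_\infty\,\delta_h(F)$. If the action is free, then for each $F$ and $h$ some model with $\|f\|_\infty\le1$ has $\mathrm{def}_h(A_Ff)=\delta_h(F)$.*

*(b) Conditions (i) and (ii) below are equivalent and imply (iii). If the action is free, all three are equivalent.*

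- *(i) $G$ has polynomial growth.*
- *(ii) The balls are Følner.*
- *(iii) $\mathrm{def}_h(A_Hf)\to0$ as $H\to\infty$, for every bounded model $f$ and every $h\in G$.*

Part (a) is a change of variables. The step from (i) to (ii) rests on the next inequality, which holds whatever the growth of $G$ (Appendix A).

**Lemma 1** (A product over scales)**.** *Let $t>0$ and $q_j=V(4^jt)/V(4^{j+1}t)$. If $|h|\le t$ and $H\ge4^kt$ for an integer $k\ge1$, then*

$$\delta_h(B_H)\le2\prod_{j=0}^{k-1}\frac1{1+q_j}.\tag{2}$$

The numbers $q_j$ do not depend on $H$. Under polynomial growth they cannot tend to zero, because $V(4^jt)$ would then outgrow every geometric progression. The product therefore tends to zero, and all large radii are handled at once.

## 4 From invariance to growth

The extremal model in Theorem 1(a) changes with $F$, whereas (iii) concerns one model at a time. A single model is nevertheless enough. For a free action, fix an input $x_0$ and set

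$$f_*(g^{-1}x_0)=(-1)^{\lceil|g|\rceil},\qquad f_*=0\ \text{ off the orbit of }x_0.\tag{3}$$

This model changes sign across each sphere of integer radius, which makes it extremal for all integer radii and all $|h|\le1$ simultaneously. If its averages become invariant, a covering argument gives $V(k+1)/V(k)\to1$ (Appendix C). Two lemmas turn this into polynomial growth (Appendix B).

**Lemma 2** (Exponential growth outside type R)**.** *If $\mathfrak g$ does not have type R, there is a positive integer $C$ such that $V(Ck)\ge e^kV(1)$ for all integers $k\ge1$.*

**Lemma 3** (Polynomial growth in type R)**.** *If $\mathfrak g$ has type R, then $G$ has polynomial growth.*

In Lemma 2, an expanding eigenvalue places $e^k$ disjoint unit balls within distance $O(k)$ of the identity. In Lemma 3, we split off a line or a compact group, at the cost of a polynomial increase in word length, and induct on the dimension. The resulting degree is far from optimal, but no part of the proof depends on its value.

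## 5 Discussion

The routes through [1] and [12] both pass through the exact degree of growth. For a Lie group this is found by comparing the group with a nilpotent one, its nilshadow, and estimating balls there from both sides along the lower central series (see [1, §§1–3]). One then continues with the asymptotic shape of balls, or with the shell argument. Our proof keeps only the shell argument and a crude dichotomy. The nilshadow, the estimates on nilpotent groups and the doubling property all drop out.

The power rate of [12] is not lost. Take $t=1$ in Lemma 1. Polynomial growth gives $q_0\cdots q_{k-1}=V(1)/V(4^k)\ge c^k$ for some $0<c<1$ and all $k\ge1$. Since $q_j\le1$, at least half of these $k$ factors are at least $c^2$, so the right side of (2) is at most $2(1+c^2)^{-k/2}$. Taking $k=\lfloor\log_4H\rfloor$ gives $\delta_h(B_H)=O(H^{-\alpha})$ for some $\alpha>0$, first for $|h|\le1$ and then for every $h$ by subadditivity.

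With integer radii, the proof of Lemma 1 also applies to the powers of a compact symmetric generating neighbourhood in any locally compact group. Under polynomial growth these powers are therefore Følner. This recovers, for such neighbourhoods, the answer in [1, 12] to a question of Greenleaf [5], without Gromov's theorem or its extensions. Homogeneity matters here, since there are graphs of polynomial growth in which the shell estimate fails [12, §2.3]. On a group, a scale that doubles at one point doubles at every point.

**Limitations.** We neither use nor reprove the finer results of [1, 4], that a polynomial upper bound improves to $V(H)\asymp H^D$ and even to $V(H)\sim cH^D$. Some geodesic hypothesis such as (1) is necessary, because the metric $\log(1+|x-y|)$ on $\mathbb R$ has Følner balls of exponential volume. The results of [10] on particular groups and on risk are separate from this theorem and are not treated.

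## A The product over scales

**Proof of Lemma 1.** Let $S_w=B_H\setminus B_{H-w}$ be the outer shell of width $w$. For $0<4w\le H$, put

$$T=S_{4w}\setminus S_w=\{y:H-4w<|y|\le H-w\}.$$

We measure the set of pairs $(x,y)\in S_w\times T$ with $d(x,y)\le3w$ in two ways.

Given $x\in S_w$, (1) provides $z$ with $|z|\le H-2w$ and $d(z,x)\le2w$. Every $y\in zB_w$ satisfies $|y|\le H-w$ and $d(x,y)\le3w$, hence also $|y|\ge|x|-3w>H-4w$. So each $x$ is paired with a set of volume at least $V(w)$. On the other hand, each $y$ is paired with a subset of $yB_{3w}$, of volume at most $V(4w)$. By Fubini's theorem, $\mu(S_w)V(w)\le\mu(T)V(4w)$, that is,

$$\mu(S_{4w})\ge\Big(1+\frac{V(w)}{V(4w)}\Big)\mu(S_w).$$

Applying this with $w=t,4t,\dots,4^{k-1}t$ gives $V(H)\ge\mu(S_t)\prod_{j<k}(1+q_j)$. Finally, $h^{-1}B_H$ contains $B_{H-t}$ and has the same volume as $B_H$, so

$$\mu(h^{-1}B_H\triangle B_H)=2\mu(B_H\setminus h^{-1}B_H)\le2\mu(S_t).\qquad\square$$

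## B Growth and the adjoint representation

Fix a norm on $\mathfrak g$.

**Proof of Lemma 2.** Choose $X$ such that $\mathrm{ad}\,X$ has an eigenvalue outside $i\mathbb R$. After multiplying $X$ by a nonzero real number, we may assume that the largest real part of an eigenvalue is $1$. Take $Z\ne0$ in $\mathfrak g\otimes\mathbb C$ with $[X,Z]=\lambda Z$ and $\operatorname{Re}\lambda=1$. Replacing $Z$ by $iZ$ if needed, we have $Y=Z+\bar Z\ne0$. With $a=\exp X$,

$$\mathrm{Ad}(a^{-k})Y=e^{-k\lambda}Z+e^{-k\bar\lambda}\bar Z=O(e^{-k}).\tag{4}$$

In particular $[X,Y]\ne0$, since otherwise the left side would equal $Y$ for all $k$.

The Jacobi identity gives $[X,[Z,\bar Z]]=2[Z,\bar Z]$. As $2$ is not an eigenvalue, $[Z,\bar Z]=0$. Hence $Y$ commutes with $[X,Y]=\lambda Z+\bar\lambda\bar Z$, and

$$\mathrm{Ad}(\exp sY)X=X-s[X,Y].$$

Since $\mathrm{Ad}$ is bounded on the compact set $B_2$, it follows that $\exp(sY)\notin B_2$ for all large $|s|$. Multiply $Z$ by a positive number so that this holds for all $|s|\ge1$. The balls $\exp(jY)B_1$, $j\in\mathbb Z$, are then pairwise disjoint.

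For $0\le j\le e^k$, write

$$\exp(jY)=a^k\,\exp\!\big(j\,\mathrm{Ad}(a^{-k})Y\big)\,a^{-k}.$$

By (4), the middle factor lies in a compact set independent of $j$ and $k$, and so in a fixed ball $B_c$. Thus the ball of radius $2k|a|+c+1$ contains at least $e^k$ disjoint translates of $B_1$. Any integer $C\ge2|a|+c+1$ will do. $\square$

**Proof of Lemma 3.** We induct on $n=\dim G$, the case $n=0$ being trivial. The universal covering map preserves suitably normalized Haar measures locally, so taking images does not increase volume. It also maps powers of a compact identity neighbourhood onto powers of one. We may therefore assume that $G$ is simply connected.

We first find a splitting $G=L\ltimes N$ with $\dim N<n$, a compact symmetric identity neighbourhood $P\subset L$ and an integer $C$ such that

$$\mu_L(P^k)\le Ck,\qquad\|\mathrm{Ad}\,a\|\le Ck^n\qquad(k\ge1,\ a\in P^k).\tag{5}$$

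- If $\mathfrak g$ is solvable, let $\mathfrak n$ be a hyperplane containing $[\mathfrak g,\mathfrak g]$, which is an ideal, and let $\mathfrak l=\mathbb RX$ be a complementary line. The eigenvalues of $\mathrm{ad}\,X$ are imaginary, so its Jordan form gives $\|e^{s\,\mathrm{ad}X}\|=O((1+|s|)^n)$. Take $P=\exp([-1,1]X)$.
- Otherwise, let $\mathfrak n$ be the radical and $\mathfrak l\ne0$ a Levi subalgebra. For $X\in\mathfrak l$, the number $\operatorname{tr}\big((\mathrm{ad}_{\mathfrak l}X)^2\big)$ is a sum of squares of imaginary numbers. The Killing form of $\mathfrak l$ is thus negative semidefinite and nondegenerate, hence negative definite, and $L$ is compact. Take $P=L$.

Let $Q\subset N$ be the exponential of the closed unit ball of $\mathfrak n$, and put $m=Ck^n$. For $a\in P^k$ and $Y$ in that unit ball, (5) gives

$$a^{-1}\exp(Y)\,a=\big(\exp(\mathrm{Ad}(a^{-1})Y/m)\big)^m\in Q^m.$$

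For $p_i\in P$ and $u_i\in Q$, moving the letters $p_i$ to the left yields

$$p_1u_1\cdots p_ku_k=(p_1\cdots p_k)\,(a_1^{-1}u_1a_1)\cdots(a_k^{-1}u_ka_k),$$

where $a_i=p_{i+1}\cdots p_k\in P^k$ and $a_k=1$. Hence $(PQ)^k\subset P^kQ^{km}$.

In the coordinates $(a,u)\mapsto au$, left multiplication by $a_0u_0$ sends $(a,u)$ to $(a_0a,\,(a^{-1}u_0a)u)$. It therefore preserves the product $\mu_L\times\mu_N$ of left Haar measures, which we may take as $\mu$. So

$$\mu\big((PQ)^k\big)\le Ck\;\mu_N\big(Q^{Ck^{n+1}}\big).$$

Since $\mathfrak n$ has type R, the right side is polynomially bounded in $k$ by induction. As $PQ$ is a compact neighbourhood of the identity in $G$, the lemma follows. $\square$

## C Proof of Theorem 1

**Part (a).** We argue as in [10]. Left invariance of $\mu$ gives

$$A_Ff(hx)-A_Ff(x)=\frac1{\mu(F)}\int_G\big(\mathbf 1_{h^{-1}F}-\mathbf 1_F\big)(g)\,f(g^{-1}x)\,d\mu(g),\tag{6}$$

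and the bound follows. For a free action, we may define $f(g^{-1}x_0)=(\mathbf 1_{h^{-1}F}-\mathbf 1_F)(g)$, with $f=0$ off the orbit of $x_0$. Then (6) equals $\delta_h(F)$ at $x_0$.

**Part (b), forward direction.** Assume (i), fix $h$, and take $t=\max(1,|h|)$ in Lemma 1. If $q_j\to0$, then $V(4^jt)/M^j\to\infty$ for every $M>0$, contradicting $V(4^jt)\le Ct^D(4^D)^j$. So infinitely many $q_j$ exceed some $\varepsilon>0$, and the right side of (2) tends to zero as $k\to\infty$. This proves (ii), and (ii) implies (iii) by part (a).

**Part (b), converse.** Condition (ii) implies

$$\delta_h(B_k)\to0\quad\text{along the integers }k,\ \text{for every }h\in G.\tag{7}$$

For a free action, so does (iii). Indeed, if $|h|\le1$ and $k\ge1$, then $B_{k-1}\subset h^{-1}B_k\subset B_{k+1}$. The function $(-1)^{\lceil|g|\rceil}$ therefore equals $(-1)^{k+1}$ on $h^{-1}B_k\setminus B_k$ and $(-1)^k$ on $B_k\setminus h^{-1}B_k$. By (6), the model (3) satisfies

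$$\delta_h(B_k)=|A_kf_*(hx_0)-A_kf_*(x_0)|\le\mathrm{def}_h(A_kf_*)\to0.$$

Since $B_1$ generates $G$ and $\delta_{gh}\le\delta_g+\delta_h$, this gives (7).

It remains to deduce (i) from (7). Cover the compact set $B_2$ by finitely many translates $h_i^{-1}B_1$. By (1), $B_{k+1}=B_2B_{k-1}\subset\bigcup_ih_i^{-1}B_k$, so

$$1\le\frac{V(k+1)}{V(k)}\le1+\sum_i\delta_{h_i}(B_k)\to1.$$

Hence $\log V(k)=o(k)$. By Lemma 2, $\mathfrak g$ has type R, and by Lemma 3, $G$ has polynomial growth. $\square$
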